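\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Orthogonal parametrizations and decomposability\\ for discrete graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order-invariant reference priors for decomposable discrete graphical models come from parametrizations whose Fisher information is block-diagonal, and can even be made diagonal. We ask which other log-linear models have a parametrization with diagonal information. For hierarchical models whose variables have at least ten levels we prove that there are none: if the model is not decomposable, no open subset of it, however small, has an orthogonal parametrization. For almost all graphs the same conclusion holds whatever the numbers of levels, binary tables included. Some restriction on the levels is needed for hierarchical models, since we give an explicit orthogonal parametrization of the common odds-ratio model. The proof uses the curvature of the information metric near the boundary of the model.

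\vspace{.4cm}
\noindent\textit{Some key words}: Contingency table; Curvature; Decomposable graph; Fisher information; Log-linear model; Orthogonal parameters; Reference prior.
\end{abstract}

\section{Introduction}

A parametrization of a statistical model is called orthogonal if its Fisher information matrix is diagonal at every point. The notion goes back to Jeffreys, see Jeffreys (1961) and Huzurbazar (1950), and its role in likelihood inference is described by Cox and Reid (1987). It is also important in reference analysis. A reference prior generally depends on the order in which the parameters are listed, and the standard sufficient condition for this dependence to disappear is that the information be diagonal, or block-diagonal, with suitably factorized entries; see Datta and Ghosh (1996), Consonni et al. (2004) and Berger et al. (2015).

For contingency tables, parametrizations of this kind have been used by Berger and Bernardo (1992) for the saturated model, by Consonni and Leucari (2006) for Bayesian networks, and by Consonni and Massam (2007) for decomposable undirected models. The last paper works with the conditional distributions of the residuals of the cliques given the separators. The information then splits into multinomial blocks, and the reference priors for several families of log-odds-ratios are all deduced from this fact. A further change of variable inside each block makes the information diagonal.

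Here we study the converse. In a non-decomposable model these particular parameters are not available, but there could be others, perhaps with no closed form, whose information is diagonal. The usual reason for doubting this is that orthogonality imposes $d(d-1)/2$ differential equations on $d$ functions. Such a count says nothing about a given model, since it applies equally to the decomposable ones. Nor is the matter settled by algebraic characterizations of decomposability, such as the rationality of the maximum likelihood estimator (Geiger et al., 2006). Indeed we shall exhibit a familiar non-decomposable model which does have orthogonal parameters.

Geometrically, we are asking whether the information metric has orthogonal coordinates. Locally these exist for every smooth metric in dimension at most three (DeTurck and Yang, 1984). In higher dimensions they force certain components of the curvature to vanish. This classical obstruction was used by Tod (1992), by Gauduchon and Moroianu (2020) for complex and quaternionic projective spaces, and by Johnson (2023) for four-dimensional K\"ahler manifolds, and it is our starting point too. The curvature of exponential families, and of Hessian metrics in general, has been studied for instance by Totaro (2004), Amari and Armstrong (2014) and Cort\'es Oyarce and Petrache (2026). However, we know of no log-linear model for a contingency table for which orthogonal parameters have been proved not to exist.

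Our main result, Theorem \ref{thm:main}, states that a hierarchical model whose variables have at least ten levels has an orthogonal parametrization, even a local one, if and only if it is decomposable. Theorem \ref{thm:binary} gives non-existence for almost all graphs with no condition on the levels. In \S\ref{sec:orth} we fix the notation and give the positive results. In \S\ref{sec:nec} we derive from the curvature a necessary condition with two useful properties: it spreads from any open set to the whole model, and it survives when some cells become rare. In \S\ref{sec:nondec} we use these properties to reduce all the models under study to the same nine-dimensional problem. The limits of our results are discussed in \S\ref{sec:disc}, and the nine-dimensional problem is solved in the Appendix.

\section{Orthogonal parametrizations}
\label{sec:orth}

\subsection{Preliminaries}

Our terminology for graphs and tables is that of Lauritzen (1996). Let $V$ be a finite set. For $\gamma\in V$ the variable $X_\gamma$ takes values in a finite set of levels $\cI_\gamma=\{0,1,\ldots\}$, with $|\cI_\gamma|\ge2$. For $D\subseteq V$ we put $\cI_D=\times_{\gamma\in D}\cI_\gamma$, and we write $i_D$ for the $D$-marginal cell of $i\in\cI=\cI_V$.

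Let $\cD$ be a family of subsets of $V$ which is closed under taking subsets. We denote by $U(\cD)$ the real vector space spanned by the functions on $\cI$ that depend only on $i_D$ for some $D\in\cD$. Fix any baseline cell $i^*$, and let $\cI_D^*$ consist of the cells of $\cI_D$ that differ from $i^*_D$ in every component. The indicators
\begin{equation}
\label{basis}
\one[i_D=j_D],\qquad D\subseteq V,\quad j_D\in\cI_D^*,
\end{equation}
where $D=\emptyset$ gives the constant $1$, form a basis of all functions on $\cI$. Those with $D\in\cD$ form a basis of $U(\cD)$.

When $\cD$ contains all singletons, the hierarchical model $\cM_\cD$ is the set of positive probability functions $p$ with $\log p\in U(\cD)$. If $\cD$ is the family of complete subsets of a graph $G$, the model is graphical and is written $\cM_G$. It is decomposable if, in addition, $G$ has no chordless cycle of length four or more. Under multinomial sampling the information is proportional to the sample size, so we always compute it for one observation.

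\begin{definition}
A \emph{local orthogonal parametrization} of $\cM_\cD$ is a smooth system of coordinates on some non-empty open subset of $\cM_\cD$, for which the Fisher information matrix is diagonal throughout that subset. It is \emph{global} if the subset is the whole model.
\end{definition}

\subsection{The decomposable case}

The following fact is essentially known. It combines the factorization used by Consonni and Leucari (2006) and Consonni and Massam (2007) with the parametrization of the multinomial in Berger et al. (2015, \S 2.1). By a Bayesian network we mean the set of all positive distributions on a finite table which factorize according to a given directed acyclic graph.

\begin{prop}
\label{prop:dec}
Every Bayesian network, and in particular every decomposable model, has a global parametrization $\phi=(\phi_1,\ldots,\phi_d)$ with information matrix
\begin{equation}
\label{structured}
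\mathrm{diag}\big(a_1(\phi_1)b_1(\phi),\ldots,a_d(\phi_d)b_d(\phi)\big),
\end{equation}
where $b_j$ does not depend on $\phi_j$.
\end{prop}

\begin{proof}
A decomposable model is the Bayesian network obtained by directing its edges according to a perfect numbering of the vertices (Lauritzen, 1996, ch. 2 and 3). In a Bayesian network, with parent sets $\mathrm{pa}(\gamma)$, take as parameters
$$
P\big(X_\gamma=r\mid X_\gamma\ge r,\ X_{\mathrm{pa}(\gamma)}=i_{\mathrm{pa}(\gamma)}\big),\qquad 0\le r\le|\cI_\gamma|-2 .
$$
They vary freely in $(0,1)$. The log-likelihood is a sum of terms each involving a single parameter, so its mixed second derivatives vanish. If $\phi_j$ is the parameter displayed above, its diagonal entry is the probability of the conditioning event divided by $\phi_j(1-\phi_j)$, and that probability does not involve $\phi_j$.
\end{proof}

Under (\ref{structured}) the one-at-a-time reference prior is proportional to $\prod_j a_j(\phi_j)^{1/2}$ for every order of the parameters (Berger et al., 2015, Theorem 2.1).

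\subsection{A non-decomposable example}

In Proposition \ref{prop:dec} orthogonality comes from a factorization of the likelihood. The next example shows that it can also have other causes.

\begin{example}
\label{ex:common}
Consider the model of no three-factor interaction for a $2\times2\times m$ table, $m\ge2$, which is hierarchical and not decomposable. It is parametrized by the probabilities $w_1,\ldots,w_m$ of the strata, the two marginal success probabilities $u_k,v_k$ in each stratum, and the common log-odds-ratio $\psi$. Within a stratum, $(u_k,v_k;\psi)$ is a mixed parametrization of an exponential family (Barndorff-Nielsen, 1978). Hence $\psi$ is orthogonal to $(u_k,v_k)$, and the information for $(u_k,v_k)$ is the inverse of the covariance matrix of the two binary variables.

Let $\rho_k$ be their correlation, and put $\alpha_k=2\arcsin\sqrt{u_k}$ and $\beta_k=2\arcsin\sqrt{v_k}$. As a quadratic form, the information for the two margins is
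$$
\frac{d\alpha_k^2-2\rho_k\,d\alpha_k\,d\beta_k+d\beta_k^2}{1-\rho_k^2}
=\frac{(d\alpha_k+d\beta_k)^2}{2(1+\rho_k)}+\frac{(d\alpha_k-d\beta_k)^2}{2(1-\rho_k)} .
$$
The information of the whole table is that of the multinomial $(w_k)$ plus the sum of the within-stratum informations weighted by $w_k$. Therefore
$$
\psi,\qquad \alpha_k+\beta_k,\quad \alpha_k-\beta_k\quad(k\le m),\qquad \frac{w_k}{w_k+\cdots+w_m}\quad(k<m)
$$
is a global orthogonal parametrization.
\end{example}

This construction is a relative of the classical triply orthogonal systems that contain the level surfaces of a monomial, see Darboux (1910).

\section{A necessary condition for orthogonality}
\label{sec:nec}

\subsection{Admissible flags}

By a \emph{triple} $(W,g,T)$ we mean a finite-dimensional complex vector space $W$, a non-degenerate symmetric bilinear form $g$ on $W$, and a symmetric trilinear form $T$ on $W$. Real spaces and forms will be complexified without comment. Write $T_{xy}$ for the linear form $T(x,y,\cdot)$ and $g^{-1}$ for the form induced by $g$ on the dual of $W$, and define
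\begin{equation}
\label{R}
R(x,x',y,y')=g^{-1}(T_{xy},T_{x'y'})-g^{-1}(T_{xy'},T_{x'y}).
\end{equation}
This is skew-symmetric in $(x,x')$ and in $(y,y')$, and is unchanged when the two pairs are exchanged. Orthogonal complements are taken with respect to $g$.

\begin{definition}
A subspace $X\subseteq W$ is \emph{admissible} if $R(x,x',y,y')=0$ for all $x,x'\in X$ and $y,y'\in X^\perp$. An \emph{admissible flag} is a chain $F_1\subset F_2\subset\cdots\subset W$ of admissible subspaces, one of each dimension.
\end{definition}

Note that $X$ is admissible if and only if $X^\perp$ is. We use complex flags, rather than real orthogonal bases, because of part (b) of the next lemma.

\begin{lemma}
\label{lem:closed}
(a) The existence of an admissible flag is unaffected by linear isomorphisms, and by multiplying $g$ or $T$ by a non-zero constant.

(b) For fixed $W$ there are polynomials in the coefficients of $g$ and $T$ such that a triple $(W,g,T)$ has an admissible flag if and only if they all vanish. In particular the property passes to limits, provided the limit of $g$ is non-degenerate.
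\end{lemma}

\begin{proof}
Part (a) is clear. Since $X^\perp$ depends algebraically on $X$ and on the non-degenerate form $g$, admissibility defines a Zariski closed subset of the product of the variety of triples with the variety of complete flags. The latter is projective, so the projection of this subset onto the first factor is Zariski closed (Harris, 1992, Lecture 3).
\end{proof}

Let $U$ be a space of real functions on a finite set, and let $\mu$ be a positive function on that set. We write $(U,\mu)$ for the triple on $U$ given by
$$
g_\mu(x,y)=\sum_i\mu(i)x(i)y(i),\qquad T_\mu(x,y,z)=\sum_i\mu(i)x(i)y(i)z(i).
$$

\begin{lemma}
\label{lem:curv}
If $\cM_\cD$ has a local orthogonal parametrization, then $(U(\cD),\mu)$ has an admissible flag for every $\mu$ such that $\log\mu\in U(\cD)$.
\end{lemma}

\begin{proof}
In any coordinates, and up to a sign convention, the curvature tensor of a Riemannian metric $(g_{jk})$ has components
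\begin{equation}
\label{riem}
\tfrac12\big(\partial_j\partial_kg_{il}+\partial_i\partial_lg_{jk}-\partial_i\partial_kg_{jl}-\partial_j\partial_lg_{ik}\big)
+\sum_{r,s}g^{rs}\big(\Gamma_{jk,r}\Gamma_{il,s}-\Gamma_{ik,r}\Gamma_{jl,s}\big),
\end{equation}
where $\Gamma_{jk,r}=\frac12(\partial_jg_{kr}+\partial_kg_{jr}-\partial_rg_{jk})$; see Eisenhart (1926). If the metric is diagonal and $j\ne k$, then $\Gamma_{jk,r}=0$ unless $r\in\{j,k\}$. Hence in orthogonal coordinates (\ref{riem}) vanishes whenever $i,j,k,l$ are distinct.

Put $U=U(\cD)$ and let $p$ lie in the domain of the orthogonal parametrization. The tangent space at $p$ is the space of scores $U_0=\{x\in U: E_p\,x=0\}$. In canonical parameters the metric is the Hessian of the cumulant function, whose second and third derivatives at $p$ are the restrictions of $g_p$ and $T_p$ to $U_0$. In these coordinates the first term of (\ref{riem}) is zero and $\Gamma=T_p/2$. Thus the curvature is $-R_0/4$, where $R_0$ is the form (\ref{R}) for $(U_0,p)$. It follows that the scores $x_1,\ldots,x_d$ of the orthogonal parameters are an orthogonal basis of $U_0$, and that $R_0$ vanishes on any four distinct members of this basis.

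Now let $R$ be the form (\ref{R}) for $(U,p)$. The constant function $1$ is a unit vector orthogonal to $U_0$, and $T_p(x,y,1)=g_p(x,y)$. Consequently $R$ vanishes whenever one of its arguments is $1$, while for arguments in $U_0$
$$
R(x,x',y,y')=R_0(x,x',y,y')+g_p(x,y)g_p(x',y')-g_p(x,y')g_p(x',y).
$$
Let $F_k$ be the span of $x_1,\ldots,x_k$. Then $F_k^\perp$ is spanned by $x_{k+1},\ldots,x_d$ and $1$, so that $F_1\subset\cdots\subset F_d\subset U$ is an admissible flag.

By Lemma \ref{lem:closed}(a) we may replace $p$ by any positive multiple. So $(U,e^f)$ has an admissible flag for all $f$ in a non-empty open subset of the real space $U$. The polynomials of Lemma \ref{lem:closed}(b), evaluated at $(U,e^f)$, are analytic functions of $f$ which vanish on this open set. They therefore vanish for every $f\in U$.
\end{proof}

\subsection{Passing to rare cells}

When a set of cells becomes rare, the curvature in the directions supported by those cells dominates all the rest. This allows us to discard the other directions.

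\begin{lemma}
\label{lem:rare}
Let $J$ be a set of cells, and let $\mu_\varepsilon$ be equal to $\mu$ on $J$ and to $\varepsilon\mu$ outside $J$. Put $U_J=\{x\in U: x=0\mbox{ on }J\}$. If $(U,\mu_\varepsilon)$ has an admissible flag for every $\varepsilon>0$, then so does $(U_J,\mu)$.
\end{lemma}

\begin{proof}
Choose a real complement $U'$ of $U_J$ in $U$, and let $\pi$ be the projection onto $U_J$ along $U'$. Let $\Phi_\varepsilon$ be the linear map which multiplies $U_J$ by $\varepsilon^{-1/2}$ and fixes $U'$. As $\varepsilon\to0$,
\begin{align*}
g_{\mu_\varepsilon}(\Phi_\varepsilon x,\Phi_\varepsilon y)&\longrightarrow g_\mu(\pi x,\pi y)+\sum_{i\in J}\mu(i)x(i)y(i),\\
\varepsilon^{1/2}\,T_{\mu_\varepsilon}(\Phi_\varepsilon x,\Phi_\varepsilon y,\Phi_\varepsilon z)&\longrightarrow T_\mu(\pi x,\pi y,\pi z).
\end{align*}
The first limit is positive definite on real functions, and makes $U_J$ orthogonal to $U'$. By Lemma \ref{lem:closed} the limiting triple has an admissible flag $(F_k)$. Its form (\ref{R}) is $R_J(\pi x,\pi x',\pi y,\pi y')$, where $R_J$ is the form of $(U_J,\mu)$.

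A vector of $U_J$ which is orthogonal to $\pi F_k$ is also orthogonal to $F_k$. Hence each $\pi F_k$ is admissible in $(U_J,\mu)$. These subspaces increase from $0$ to $U_J$, and their dimension grows by at most one at each step. After deleting repetitions they form an admissible flag.
\end{proof}

\subsection{A triple with no admissible flag}

\begin{prop}
\label{prop:nine}
Let $H=(h_{jk})$ be a symmetric $9\times9$ matrix whose $45$ entries $h_{jk}$, $j\le k$, are algebraically independent over $\QQ$. On $W=\CC^9$ let
$$
g(x,y)=x^{\top}H^{-1}y,\qquad T(x,y,z)=\sum_{j=1}^9x_jy_jz_j .
$$
Then

(a) every admissible subspace of dimension two contains one of the coordinate vectors $e_1,\ldots,e_9$;

(b) there is no admissible flag.
\end{prop}

The proof of (a) is a count of parameters and is postponed to the Appendix. To deduce (b), suppose that $(F_k)$ is an admissible flag. Then $F_2$ and $F_7^\perp$ are admissible subspaces of dimension two, and they are orthogonal because $F_2\subset F_7$. By (a), $g(e_j,e_k)=0$ for some $j$ and $k$, possibly equal. But the entries of $H^{-1}$ generate the same field as those of $H$. They are thus algebraically independent, and none of them is zero.

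\section{Non-decomposable models}
\label{sec:nondec}

We now show how the triple of Proposition \ref{prop:nine} arises inside a non-decomposable model. The idea is easily seen on the four-cycle with consecutive vertices $u,a,w,b$. If one level of $X_u$ is made rare, we are left with a two-way table for $(X_a,X_b)$ whose margins are free, while its odds-ratios are held fixed by the path through $w$. We can choose these odds-ratios so that the off-diagonal cells are rare in turn. With ten levels, nine directions then remain. For a general model we must also make sure that no other variable contributes directions. The following notion lets a set of variables take the place of $a$, $w$ or $b$.

\begin{definition}
A \emph{labelling} of a set $A\subseteq V$ is a map $t$ from $\cI_A$ onto $\{0,1,\ldots,9\}$ such that every non-constant function of $t(i_A)$ depends on each of the variables in $A$.
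\end{definition}

\begin{example}
\label{ex:label}
If $A$ is a single variable with at least ten levels, any surjection is a labelling. If $A$ consists of nine variables with arbitrary numbers of levels, the number $t(i_A)$ of non-zero components of $i_A$ is a labelling. Indeed, if $\varphi(t(i_A))$ does not depend on some component, then $\varphi(r)=\varphi(r+1)$ for $r=0,\ldots,8$.
\end{example}

\begin{prop}
\label{prop:reduction}
Let $K,A_0,A_1,\ldots,A_m$, $m\ge1$, be disjoint non-empty subsets of $V$, and suppose that each $A_l$ has a labelling. Write $A=A_0$, $B=A_m$ and
$$
\cL=\{D\subseteq V\setminus K: D\cup K\in\cD\}.
$$
Assume that
\begin{itemize}
\item[(i)] $A$ and $B$ belong to $\cL$, and no member of $\cL$ meets both of them;
\item[(ii)] for every $\delta\notin K\cup A\cup B$ there is a $\gamma\in A\cup B$ such that $\{\delta,\gamma\}\notin\cL$;
\item[(iii)] $A_{l-1}\cup A_l\in\cD$ for $l=1,\ldots,m$, and no member of $\cL$ meets $A_1\cup\cdots\cup A_{m-1}$.
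\end{itemize}
Then $\cM_\cD$ has no local orthogonal parametrization.
\end{prop}

\begin{proof}
Suppose that it has one. We write $t_l$ for the label of $i_{A_l}$, and proceed in three steps.

\emph{Step 1: restriction to a slice.} Let $q$ be a positive function on $\{0,\ldots,9\}^2$, let $\eta>0$, and put
$$
\mu(i)=q(t_0,t_1)\prod_{l=2}^m\big(\eta+\one[t_{l-1}=t_l]\big).
$$
By (iii), $\log\mu\in U(\cD)$. Fix $j_K\in\cI_K$ and let $J=\{i: i_K\ne j_K\}$. Since $K\in\cD$, the indicator of $J$ lies in $U(\cD)$, and hence so does $\log\mu_\varepsilon$. By Lemmas \ref{lem:curv} and \ref{lem:rare}, $(U(\cD)_J,\mu)$ has an admissible flag.

Choose the baseline cell so that $j_K\in\cI_K^*$. Expansion in the basis (\ref{basis}) shows that $\one[i_K=j_K]\,f(i_{V\setminus K})$ belongs to $U(\cD)$ if and only if $f\in U(\cL)$. Thus $(U(\cL),\mu)$, regarded as a triple on the table $\cI_{V\setminus K}$, has an admissible flag.

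By (iii), the functions in $U(\cL)$ do not depend on the variables in $A_1,\ldots,A_{m-1}$, so we may sum $\mu$ over these variables. As $\eta\to0$ this sum tends to $q(t_0,t_m)\kappa(t_m)$, where $\kappa(r)>0$ is the number of cells of the $(A_1\cup\cdots\cup A_{m-1})$-table whose labels are all equal to $r$. When $m=1$ there is nothing to sum and $\kappa=1$. The factor $\kappa$ can be absorbed into $q$. By Lemma \ref{lem:closed}(b) we conclude that, on the table of the remaining variables,
\begin{equation}
\label{allq}
\big(U(\cL),\,q(t_0,t_m)\big)\ \mbox{ has an admissible flag for every positive } q .
\end{equation}

\emph{Step 2: restriction to the cells with different labels.} Now let $J=\{t_0=t_m\}$. We claim that
\begin{equation}
\label{null}
U(\cL)_J=\big\{\varphi(t_0)-\varphi(t_m)\;:\;\varphi:\{0,\ldots,9\}\to\RR\big\}.
\end{equation}
The right-hand side is contained in the left by (i). Conversely, let $f\in U(\cL)_J$, and expand it in the basis (\ref{basis}) with respect to the variables outside $A\cup B$:
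$$
f(i)=\sum_{D\cap(A\cup B)=\emptyset}\ \sum_{j_D\in\cI_D^*}\one[i_D=j_D]\,f_{j_D}(i_A,i_B).
$$
Since $J$ involves only $i_A$ and $i_B$, each coefficient $f_{j_D}$ vanishes on $J$. By (i), it is the sum of a function of $i_A$ and a function of $i_B$. As both labellings are onto, these two facts give $f_{j_D}=\varphi(t_0)-\varphi(t_m)$ for some $\varphi$. If $D$ is not empty, pick $\delta\in D$ and take $\gamma$ as in (ii). No member of $\cL$ contains $D\cup\{\gamma\}$, so $f_{j_D}$ does not depend on $i_\gamma$. By the definition of a labelling, $\varphi$ is then constant and $f_{j_D}=0$. Only the term $D=\emptyset$ is left, which proves (\ref{null}).

Multiplying the off-diagonal values of $q$ by $\varepsilon$ keeps $q$ positive. Hence, by (\ref{allq}) and Lemma \ref{lem:rare}, the triple $(U(\cL)_J,q(t_0,t_m))$ has an admissible flag for every positive $q$.

\emph{Step 3: choice of the weights.} Normalize $\varphi(0)=0$ and write $x_r=\varphi(r)$, so that $x_0=0$ and $(x_1,\ldots,x_9)$ are coordinates on the space (\ref{null}). Let $c_{rs}$ be the total weight of the cells with $(t_0,t_m)=(r,s)$. By choosing $q$ we can give the $c_{rs}$ any positive values. The forms of our triple are
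$$
g(x,x)=\sum_{r\ne s}c_{rs}(x_r-x_s)^2,\qquad T(x,x,x)=\sum_{r\ne s}c_{rs}(x_r-x_s)^3 .
$$
Take the $45$ numbers $c_{rs}$, $0\le r<s\le9$, positive and algebraically independent over $\QQ$. For $r,s\ge1$ set $c_{sr}=c_{rs}$ and $c_{r0}=c_{0r}+1$. Then $T(x,x,x)=x_1^3+\cdots+x_9^3$, and the matrix of $g$ has entries
$$
g_{rs}=-2c_{rs}\quad(r\ne s),\qquad g_{rr}=1+2c_{0r}+2\sum_{s\ge1,\ s\ne r}c_{rs}.
$$
These entries generate the same field as the $c_{rs}$, and so do those of the inverse matrix $H$. Thus the entries of $H$ are algebraically independent, and the existence of an admissible flag contradicts Proposition \ref{prop:nine}(b).
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\cM_\cD$ be a hierarchical model in which every variable has at least ten levels. The following are equivalent:
\begin{itemize}
\item[a)] the model is decomposable;
\item[b)] it has a global parametrization with information of the form (\ref{structured});
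\item[c)] it has a global orthogonal parametrization;
\item[d)] it has an orthogonal parametrization on some non-empty open subset.
\end{itemize}
In particular, a graph $G$ is decomposable if and only if $\cM_G$ has an orthogonal parametrization for every choice of the numbers of levels.
\end{theorem}

\begin{proof}
Proposition \ref{prop:dec} shows that a) implies b), for any numbers of levels, and clearly b) implies c) and c) implies d). Suppose that the model is not decomposable. We first choose two vertices $a,b$, a set $K_0$ and sets $A_0=\{a\},\ldots,A_m=\{b\}$.

If the model is not graphical, there is a set $E\notin\cD$ with $|E|\ge3$ all of whose proper subsets are in $\cD$. Take distinct $a,b\in E$, and let $K_0=E\setminus\{a,b\}$ and $m=1$. If the model is graphical, its graph has a chordless cycle $u,a,w_1,\ldots,w_{m-1},b$ with $m\ge2$. In this case let $K_0=\{u\}$ and $A_l=\{w_l\}$ for $0<l<m$.

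In both cases $K_0\cup\{a\}$ and $K_0\cup\{b\}$ are in $\cD$, while $K_0\cup\{a,b\}$ is not. Let $K$ be maximal among the subsets of $V\setminus\{a,b\}$ which contain $K_0$ and satisfy $K\cup\{a\}\in\cD$ and $K\cup\{b\}\in\cD$. Condition (i) of Proposition \ref{prop:reduction} holds because $K\cup\{a,b\}\notin\cD$, and (ii) expresses the maximality of $K$. In the first case (iii) only says that $\{a,b\}\in\cD$. In the second case no $w_l$ is adjacent to $u$, so no $w_l$ lies in $K$ or in a member of $\cL$, and (iii) holds again. Labellings exist by Example \ref{ex:label}. Hence d) fails.
\end{proof}

\noindent{\bf Remarks.}
1. For a graphical model, the proof needs ten levels only for the variables of one chordless cycle, and one of these is exempt. For a non-graphical model it needs them only for $a$ and $b$.

2. The model of no three-factor interaction thus has a global orthogonal parametrization for a $2\times2\times m$ table, by Example \ref{ex:common}, and not even a local one for a $10\times10\times m$ table. In particular the assumption on the levels cannot simply be removed from the equivalence.

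\vspace{2mm}
Many levels are not, however, essential to the phenomenon. Let $G_0$ be the graph with vertex set $\{u\}\cup A_0\cup A_1\cup A_2$, where the $A_l$ are disjoint sets of nine vertices each, and with cliques
$$
\{u\}\cup A_0,\qquad A_0\cup A_1,\qquad A_1\cup A_2,\qquad A_2\cup\{u\}.
$$

\begin{theorem}
\label{thm:binary}
If $G$ contains $G_0$ as an induced subgraph, then $\cM_G$ has no local orthogonal parametrization, whatever the numbers of levels. This applies to a proportion of the graphs on $\{1,\ldots,n\}$ which tends to one as $n\to\infty$.
\end{theorem}

\begin{proof}
Among the vertices outside $A_0\cup A_2$ which are adjacent to every vertex of $A_0\cup A_2$, choose a maximal complete set $K$ containing $u$. We apply Proposition \ref{prop:reduction} with $m=2$ and the labellings of Example \ref{ex:label}. There is no edge between $A_0$ and $A_2$, which gives (i). A vertex $\delta$ violating (ii) could be added to $K$. No vertex of $A_1$ is adjacent to $u$, so $A_1$ is disjoint from $K$ and (iii) holds.

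For the last statement, take $\lfloor n/28\rfloor$ disjoint sets of $28$ vertices. In a uniformly chosen graph they induce copies of $G_0$ independently, each with the same positive probability.
\end{proof}

Finally we return to the structure from which we started.

\begin{cor}
\label{cor:blocks}
Let $\cM$ be a non-decomposable model covered by Theorem \ref{thm:main} or Theorem \ref{thm:binary}, and let $\Omega$ be a non-empty open subset of $\cM$.
\begin{itemize}
\item[a)] There is no grouped parametrization of $\Omega$ whose information is block-diagonal, with each block equal to a scalar function times the information of a saturated multinomial indexed by the corresponding group.
\item[b)] There is no diffeomorphism preserving the Fisher information between $\Omega$ and an open subset of a Bayesian network, on any set of variables.
\end{itemize}
\end{cor}

\begin{proof}
In either case Proposition \ref{prop:dec}, applied to each block or to the network, would give an orthogonal parametrization of $\Omega$.
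\end{proof}

The structure in a) is the one found by Consonni and Massam (2007) for their conditional probabilities, including those associated with a cut.

\section{Discussion}
\label{sec:disc}

Decomposability is usually recognized through properties of the likelihood, such as factorizations or explicit estimates. We have shown that, when there are enough levels, it can be recognized from the information metric alone, on an arbitrarily small piece of the model. For reference analysis, it follows that the derivation of order-invariant priors through a diagonal information matrix, or through multinomial blocks, cannot be carried over to the non-decomposable models considered here by any change of parameters.

Two things are not implied. First, the information can still be block-diagonal with blocks of a more general kind; for example, every mixed parametrization gives two blocks. Secondly, (\ref{structured}) is sufficient but not necessary for a reference prior to be order-invariant (Berger et al., 2015, \S 2.2), so order-invariance might occur for other reasons.

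We do not claim that ten is the smallest number of levels for which Theorem \ref{thm:main} holds. It comes from the count in the Appendix, and by Example \ref{ex:common} the true threshold for hierarchical models lies between three and ten. For graphical models we know of no exception at all, but our results leave open small tables, such as that of the binary four-cycle.

\section{References}

\begin{description}
\setlength{\itemsep}{0pt}

\item AMARI, S. \& ARMSTRONG, J. (2014). Curvature of Hessian manifolds. \emph{Differential Geom. Appl.} \textbf{33}, 1--12.

\item BARNDORFF-NIELSEN, O. E. (1978). \emph{Information and Exponential Families in Statistical Theory}. Chichester: Wiley.

\item BERGER, J. O. \& BERNARDO, J. M. (1992). Ordered group reference priors with application to the multinomial problem. \emph{Biometrika} \textbf{79}, 25--37.

\item BERGER, J. O., BERNARDO, J. M. \& SUN, D. (2015). Overall objective priors. \emph{Bayesian Anal.} \textbf{10}, 189--221.

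\item CONSONNI, G. \& LEUCARI, V. (2006). Reference priors for discrete graphical models. \emph{Biometrika} \textbf{93}, 23--40.

\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.

\item CONSONNI, G., VERONESE, P. \& GUTI\'ERREZ-PE\~NA, E. (2004). Reference priors for exponential families with simple quadratic variance function. \emph{J. Multivariate Anal.} \textbf{88}, 335--364.

\item CORT\'ES OYARCE, B. \& PETRACHE, M. (2026). Sectional curvature of the Fisher-Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621.

\item COX, D. R. \& REID, N. (1987). Parameter orthogonality and approximate conditional inference (with discussion). \emph{J. R. Statist. Soc. B} \textbf{49}, 1--39.

\item DARBOUX, G. (1910). \emph{Le\c{c}ons sur les syst\`emes orthogonaux et les coordonn\'ees curvilignes}. 2nd ed. Paris: Gauthier-Villars.

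\item DATTA, G. S. \& GHOSH, M. (1996). On the invariance of noninformative priors. \emph{Ann. Statist.} \textbf{24}, 141--159.

\item DETURCK, D. M. \& YANG, D. (1984). Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. \emph{Duke Math. J.} \textbf{51}, 243--260.

\item EISENHART, L. P. (1926). \emph{Riemannian Geometry}. Princeton: Princeton University Press.

\item GAUDUCHON, P. \& MOROIANU, A. (2020). Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces. \emph{J. Geom. Phys.} \textbf{155}, 103770.

\item GEIGER, D., MEEK, C. \& STURMFELS, B. (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} \textbf{34}, 1463--1492.

\item HARRIS, J. (1992). \emph{Algebraic Geometry: A First Course}. New York: Springer.

\item HUZURBAZAR, V. S. (1950). Probability distributions and orthogonal parameters. \emph{Proc. Camb. Phil. Soc.} \textbf{46}, 281--284.

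\item JEFFREYS, H. (1961). \emph{Theory of Probability}. 3rd ed. Oxford: Clarendon Press.

\item JOHNSON, D. L. (2023). Orthogonal coordinates on 4 dimensional K\"ahler manifolds. arXiv:2305.05083.

\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.

\item TOD, K. P. (1992). On choosing coordinates to diagonalize the metric. \emph{Class. Quantum Grav.} \textbf{9}, 1693--1705.

\item TOTARO, B. (2004). The curvature of a Hessian metric. \emph{Internat. J. Math.} \textbf{15}, 369--391.

\end{description}

\appendix
\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:nine}(a).}
Every minor of $H$ is non-zero. Indeed it is a polynomial in the $h_{jk}$ with integer coefficients, and this polynomial is not identically zero because it is positive at the Hilbert matrix.

We shall build subfields of $\CC$ by adjoining numbers in stages. The \emph{cost} of a stage is the resulting increase in transcendence degree. A point of an algebraic set of dimension $k$, defined over the field already built, costs at most $k$. Since the $h_{jk}$ are algebraically independent, we cannot obtain $n$ of them at a total cost less than $n$.

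Let $X$ be an admissible plane with basis $x,x'$, and suppose that it contains no coordinate vector. From (\ref{R}),
\begin{equation}
\label{omega}
R(x,x',y,y')=y^{\top}\omega\,y',\qquad \omega_{jk}=h_{jk}(x_jx'_k-x_kx'_j).
\end{equation}
A change of basis of $X$ only multiplies the skew-symmetric matrix $\omega$ by a non-zero constant. Let $\Xi=H^{-1}X$, so that $X^\perp=\{y:\xi^{\top}y=0\mbox{ for all }\xi\in\Xi\}$. Write $\xi\wedge\eta=\xi\eta^{\top}-\eta\xi^{\top}$. Admissibility says that $\omega$ vanishes on $X^\perp\times X^\perp$. Equivalently, for a basis $\xi,\xi'$ of $\Xi$,
\begin{equation}
\label{wedge}
\omega=\xi\wedge\eta+\xi'\wedge\eta'\qquad\mbox{for some }\eta,\eta'\in\CC^9 .
\end{equation}
In particular $\omega$ has rank at most four.

Let $S$ be the set of indices $j$ with $(x_j,x_j')\ne(0,0)$, let $s=|S|$, and let $\CC^S$ be the space of vectors supported by $S$. Divide $S$ into \emph{classes}, two indices being in the same class when their pairs $(x_j,x'_j)$ are proportional. Then $\omega_{jk}\ne0$ exactly when $j$ and $k$ lie in different classes of $S$. For each class there is a non-zero vector of $X$ whose support is the complement of that class in $S$. Hence every class has at least two elements of $S$ outside it. We also note that
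\begin{equation}
\label{rank}
\begin{array}{c}
\mbox{if a class has at least $n$ elements, and at least $n$ elements of $S$}\\
\mbox{lie outside it, then $\omega$ has rank at least $2n$.}
\end{array}
\end{equation}
To see this, choose the basis so that $x$ vanishes on the class, and take $n$ indices $j$ inside it and $n$ indices $k\in S$ outside it. The corresponding principal submatrix of $\omega$ has a zero diagonal block. Its off-diagonal block $(-x'_jh_{jk}x_k)$ is non-singular, so the submatrix is non-singular.

\vspace{2mm}
\noindent\emph{Step 1: $\omega$ has rank four.}
Otherwise $\omega=\zeta\wedge\zeta'$ with $\zeta,\zeta'\in\CC^S$ linearly independent. Since $\omega$ vanishes on $X^\perp\times X^\perp$, some non-zero combination $\xi$ of $\zeta$ and $\zeta'$ lies in $\Xi$. Both $\xi$ and $H\xi$ are supported by $S$, so the $(9-s)\times s$ block of $H$ with rows outside $S$ and columns in $S$ annihilates $\xi$. As no minor vanishes, this forces $s>9-s$, that is $s\ge5$. Moreover all classes are singletons, by (\ref{rank}) with $n=2$.

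Take five indices in $S$. After a change of basis of $X$, their pairs $(x_j,x'_j)$ are proportional to $(1,0)$, $(0,1)$, $(1,1)$, $(1,\lambda)$ and $(1,\lambda')$. Let $\Delta_{jk}\neq 0$ be the determinant formed from two of these normalized pairs. The skew-symmetric $5\times5$ matrix $(h_{jk}\Delta_{jk})$ is a submatrix of $\omega$ with rescaled rows and columns, so it has rank at most two. Such matrices form an algebraic set of dimension $7$. Adjoining $\lambda,\lambda'$ and then this matrix, we obtain ten entries of $H$ at a cost of at most $2+7=9$, which is impossible.

So the four vectors in (\ref{wedge}) are independent and span the column space of $\omega$. In particular
\begin{equation}
\label{inside}
\Xi\subset\mbox{column space of }\omega\subseteq\CC^S,\qquad \eta,\eta'\in\CC^S,\qquad s\ge4 .
\end{equation}

\vspace{2mm}
\noindent\emph{Step 2: every class has at least three elements of $S$ outside it.}
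Otherwise, after renumbering, we may take $x=e_1+ae_2$. Put $P=\{1,2\}$ and $Q=\{3,\ldots,9\}$, and use these as subscripts for subvectors and blocks. In this step we start from the field generated by the first two rows of $H$. The $28$ entries of $H_{QQ}$ are algebraically independent over it.

By (\ref{omega}), $\omega=e_1\wedge\eta^{(1)}+a\,e_2\wedge\eta^{(2)}$, where $\eta^{(j)}_k=h_{jk}x'_k$. Let $z\in X$ and $\xi=H^{-1}z$. By (\ref{inside}) there are numbers $\alpha,\beta$ such that
$$
\xi_k=(\alpha h_{1k}+\beta h_{2k})\,x'_k,\qquad k\in Q .
$$
Furthermore
$$
\xi_P=H_{PP}^{-1}(z_P-H_{PQ}\xi_Q),\qquad H_{QQ}\xi_Q=z_Q-H_{QP}\xi_P .
$$
Thus, once $x'$ and $z$ have been adjoined, the two vectors $\xi_Q$ and $H_{QQ}\xi_Q$ together cost at most $2$. There are now two cases.

Suppose first that no non-zero vector of $\Xi$ is supported by $P$. Choose $x'$ with $x'_1=0$ and with another component equal to $1$, so that $a$ and $x'$ cost at most $1+7$. Apply the preceding observation to $z=x$ and to $z=x'$, at a cost of at most $4$. The symmetric $7\times7$ matrix $H_{QQ}$ is now prescribed on two independent vectors, which confines it to an affine space of dimension $15$. The total cost is at most $8+4+15=27<28$, a contradiction.

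Suppose next that $\Xi$ contains a non-zero vector $\zeta$ supported by $P$. We scale $\zeta$ so that it costs at most $1$. Since $H_{QP}$ is injective, $H\zeta$ is not proportional to $x$, and we may take $x'=H\zeta$. For the same reason $\xi=H^{-1}x$ has $\xi_Q\ne0$. After adjoining $a$, $\zeta$, $\xi_Q$ and $H_{QQ}\xi_Q$, the matrix $H_{QQ}$ is confined to an affine space of dimension $21$. The total cost is at most $4+21=25<28$, again a contradiction.

\vspace{2mm}
\noindent\emph{Step 3: the remaining case.}
By Step 2 and (\ref{rank}) with $n=3$, every class has at most two elements. We now work in $\CC^S$. Let $\mathcal{V}$ be the algebraic set of pairs $(\Xi',\Lambda)$, where $\Xi'$ is a plane in $\CC^S$ and $\Lambda$ is a diagonal $s\times s$ matrix with $\Lambda\Xi'\subseteq X$. We first check that
\begin{equation}
\label{dimV}
\dim\mathcal{V}\le 2s-4 .
\end{equation}
Consider the matrices $\Lambda$ whose diagonal vanishes at exactly $\nu$ given positions. They form a set of dimension $s-\nu$. For each of them the preimage of $X$ has dimension $\nu+e$, where $e$ is the dimension of the subspace of $X$ vanishing at these positions. The corresponding part of $\mathcal{V}$ is therefore empty or of dimension
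$$
(s-\nu)+2(\nu+e-2)=s+\nu+2e-4 .
$$
We have $e=2$ if $\nu=0$, $e\le1$ if $\nu$ is $1$ or $2$, and $e=0$ if $\nu\ge3$, the last because no class has three elements. So the dimension is at most $\max(s,2s-4)=2s-4$, which proves (\ref{dimV}).

Let $n$ be the number of classes with two elements. Starting again from $\QQ$, we adjoin the following quantities in turn.
\begin{enumerate}
\item A basis $x,x'$ of $X$ in reduced echelon form. Two of the pairs $(x_j,x'_j)$ are $(1,0)$ and $(0,1)$. Each of the others costs at most $2$, and at most $1$ if it is the second member of its class. The cost is at most $2s-4-n$.
\item A basis of $\Xi$ in reduced echelon form. Call its cost $\tau$.
\item The matrix $\omega$. By (\ref{wedge}) and (\ref{inside}) it lies in a linear space of dimension $\binom s2-\binom{s-2}2=2s-3$, determined by $\Xi$. Through (\ref{omega}) this gives every $h_{jk}$ with $j$ and $k$ in different classes of $S$.
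\item The other $n$ off-diagonal entries of $H_{SS}$, at a cost of at most $n$.
\item The diagonal of $H_{SS}$. The condition $H_{SS}\Xi\subseteq X$ confines it to an affine space of dimension $\sigma=\dim\{\Lambda\mbox{ diagonal}:\Lambda\Xi\subseteq X\}$.
\item The entries $h_{jk}$ with $j\notin S$ and $k\in S$. Each of these $9-s$ rows annihilates $\Xi$, so the cost is at most $(9-s)(s-2)$.
\end{enumerate}
The set $\mathcal{V}$ is defined over the field obtained at stage 1. It contains a point of transcendence degree $\tau+\sigma$ over that field, namely $(\Xi,\Lambda)$ with $\Lambda$ a generic solution of $\Lambda\Xi\subseteq X$. Hence $\tau+\sigma\le2s-4$ by (\ref{dimV}), and the total cost is at most
$$
6s-11+(9-s)(s-2).
$$
We have obtained all the entries of $H$ with at least one index in $S$, and there are $s(s+1)/2+s(9-s)$ of them. This number exceeds the bound on the cost by
$$
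\frac{s(s+1)}2+2(9-s)-6s+11=\frac{(s-7)(s-8)}2+1,
$$
which is positive for every integer $s$. This last contradiction shows that $X$ contains a coordinate vector. \hfill$\Box$

\end{document}
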